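# When do ⌈(n−1)/r⌉ colors span a randomly colored graph?

Claude

*Autonomous unpublished manuscript*

**Résumé**

On répartit au hasard les arêtes d'un graphe à $n$ sommets en couleurs de $r$ arêtes chacune. Pour un graphe simple, $d$-régulier et $d$-arête-connexe ($d\ge5$), nous montrons que le seuil d'existence d'un arbre couvrant à $\lceil (n-1)/r\rceil$ couleurs est $d=(\mathrm e/2)^{r-1}$. Nous déterminons aussi le seuil de la version avec listes (de longueur au moins 3) sur les graphes connexes arête-transitifs. Ces seuils sont exacts à un facteur $1\pm\varepsilon$ près, pour $r\ge r_0(\varepsilon)$ fixé et $n\to\infty$.

**Mots-clés:** Arbre couvrant ; Coloration aléatoire ; Seuil ; Entropie.

**Abstract**

If each color appears $r$ times in a graph on $n$ vertices, a spanning tree needs at least $\lceil (n-1)/r\rceil$ colors. We ask when this bound is attained if the graph is given and only the coloring is random. For all simple $d$-regular $d$-edge-connected graphs with $d\ge5$, we prove that the threshold is $d=(\mathrm e/2)^{r-1}$. When each edge carries a list of $\ell\ge3$ colors, we find the threshold value of $\ell$ for every connected edge-transitive graph, in terms of its number of spanning trees. Both thresholds are determined within a factor $1\pm\varepsilon$, for fixed $r\ge r_0(\varepsilon)$ and $n\to\infty$.

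**Keywords:** Spanning tree; Random coloring; Threshold; Entropy.

## 1 Introduction

In the *Minimum Labeled Spanning Tree* problem ($MinLST$), the edges of a simple connected graph on $n$ vertices are colored, and one seeks a spanning tree with as few colors as possible. In the list version ($MinListLST$), each edge offers a choice of colors, which amounts to allowing parallel edges. If no color appears more than $r$ times, the optimum satisfies

$$OPT\ \ge\ \lceil (n-1)/r\rceil. \tag{1.1}$$

We call a coloring *tight* if equality holds. Our question is: which graphs have almost all their colorings tight, and do lists change the answer?

Chang and Leu [5] proved that $MinLST$ is **NP-hard**. Monnot [14] used the bound (1.1) to show that local search gives an $(r+1)/2$-approximation, and proved **APX-completeness** for $r\ge3$. He also reduced the list version to the plain one, noting that this equivalence does not extend to bounded $r$. Brüggemann *et al.* [4] and Hassin *et al.* [10] continued this worst-case study.

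The closest probabilistic result we know is due to Cooper *et al.* [6]. They found, for each $r$, the exact degree at which a random regular $r$-uniform hypergraph acquires a perfect matching; it is about $\mathrm e^{r-1}$. In our language, this is the list problem on a *tree*, where connectivity reduces to covering every edge. Greenhill *et al.* [9] found the threshold for spanning hypertrees in the same model. Neither work deals with a prescribed graph containing cycles.

We first give a sufficient condition for tightness in terms of the entropy of spanning trees (Theorem 2.1). Then we estimate this entropy for all simple $d$-regular $d$-edge-connected graphs (Theorem 2.4). Finally, we prove a converse and obtain thresholds, within a factor $1\pm\varepsilon$ for large fixed $r$ (Theorem 3.2). Without lists, the threshold on these graphs ($d\ge5$) is $(\mathrm e/2)^{r-1}$ colored edges per vertex, whatever their structure. With lists it depends on the graph, and can be $2^r$ times larger. The proofs are existential and give no algorithm.

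## 2 Tightness results

Let $M$ be a connected loopless multigraph with $n$ vertices and $m$ edges, where $r$ divides $m$. A *random coloring* is a uniformly random partition of the edges into classes of size $r$. Lists of length $\ell$ on a simple graph $G$ are modeled by the multigraph $G^\ell$, which has $\ell$ copies of each edge (a color may repeat in a list). Throughout, $r$ is fixed. An event holds *with high probability* (w.h.p.) if its probability tends to 1 along every sequence of instances that satisfy the hypotheses and have $n\to\infty$.

The *density* of $M$ is $\lambda=m/(n-1)$. The multigraph is *uniformly dense* if some distribution on its spanning trees contains each edge with probability $1/\lambda$ (see [8]). Let $\mathcal H(M)$ be the largest entropy of such a distribution, and $\tau(M)$ the number of spanning trees. We set

$$\varphi(M)=1+\ln\lambda-\frac{\mathcal H(M)}{n-1},\qquad \varphi_0(M)=1+\ln\lambda-\frac{\ln\tau(M)}{n-1}.$$

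Logarithms are natural, $H$ is Shannon entropy, and $h$ is the binary entropy function.

**Theorem 2.1** *For every $\varepsilon\in(0,1)$ there is $r_0$ such that the following holds for each fixed $r\ge r_0$. If $M$ is uniformly dense and $\lambda\ge(1+\varepsilon)\,\mathrm e^{r\varphi(M)-1}$, then a random coloring of $M$ is tight w.h.p.*

The law of a random $k$-element set $T$ is *strongly Rayleigh* (SR) if its generating polynomial does not vanish when all variables lie in the open upper half-plane. We use four known facts.

* **(F1)** Weighted spanning tree measures are SR. The property is preserved by limits, and by deleting or adding a uniformly random element [3].
* **(F2)** If $T$ is SR and $e\notin F$, then $\Pr(F\cup\{e\}\subseteq T)\le\Pr(e\in T)\Pr(F\subseteq T)$. For fixed $B$, the variable $|T\cap B|$ has the law of a sum of $|B|$ independent Bernoulli variables [3].
* **(F3)** If $T$ is SR and $f$ is 1-Lipschitz for the Hamming distance, then $\Pr(f(T)-\mathbb Ef(T)\ge x)\le \exp(-x^2/(8k))$ for $x\ge0$ [15].
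* **(F4)** The maximum entropy distribution on spanning trees with given feasible marginals is a limit of weighted spanning tree measures. It is itself such a measure if the marginals lie in the relative interior of the spanning tree polytope (see [2]).

By (F2) and (F4), $\mathcal H(M)\ge(n-1)\ln\lambda$. Also, $\tau(M)$ is at most the product of any $n-1$ of the degrees, hence at most $(2\lambda)^{n-1}$. Thus

$$0.3<1-\ln2\le\varphi_0\le\varphi\le1. \tag{2.1}$$

We now prepare the proof of Theorem 2.1. We take $r$ large in terms of $\varepsilon$ and consider a sequence of instances along which the probability of failure converges. We must show that its limit is zero, so we may pass to subsequences freely. In particular, either always $\lambda\ge \mathrm e^r$ (the *dense case*) or always $\lambda<\mathrm e^r$ (the *sparse case*).

Put $N=r\lceil(n-1)/r\rceil$. Draw a tree from the distribution attaining $\mathcal H(M)$, and add $N-n+1$ uniformly random further edges. The resulting law $\mu$ is SR, with all marginals equal to $p=N/m$. It suffices to find a union of color classes in the support of $\mu$.

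Until Theorem 2.1 is proved, $\lambda$ stands for $1/p$, which changes it by a factor $1-o(1)$. For large $n$ we have

$$\ln\lambda\ge r\varphi-1+\varepsilon/2, \tag{2.2}$$

and in the sparse case $H(\mu)\ge N(1+\ln\lambda-\varphi)-o(N)$.

The *planted law* $\mathbb Q$ draws $B$ from $\mu$, and then partitions $B$ and its complement, uniformly and independently, into classes of size $r$. For $0\le k\le N$ we write $\alpha=k/N$ and $\delta=1-\alpha$. With $T\sim\mu$, define

$$\Psi(F)=\ln\frac{\Pr(F\subseteq T)}{p^{|F|}},\qquad J_0(\alpha)=\alpha+\delta\ln\delta .$$

By (F2), $\Psi$ is nonpositive and does not increase when $F$ grows. We will also use the elementary bound

$$h(\delta)\le3(\delta+r^{-2})\ln r. \tag{2.3}$$

**Lemma 2.2** *In the sparse case, with $\mathbb Q$-probability $1-o(1)$, every union of classes $F\subseteq B$ with $|F|=\alpha N\ge N/3$ satisfies*

$$\Psi(F)\le N\big(\alpha\varphi-J_0(\alpha)-\delta/30+r^{-3/2}\big). \tag{2.4}$$

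**Proof:** Let $F$ be a uniform $k$-subset of $B\sim\mu$. We bound $\Psi(F)$ first on average, then typically, and then with a failure probability small enough for a union bound.

*The average.* List $B$ in random order $e_1,\dots,e_N$, and put $\Phi(k)=k\ln m-H(e_1,\dots,e_k)$. By exchangeability, $H(e_{k+1}\mid e_1,\dots,e_k)$ is nonincreasing, so $\Phi$ is convex (this is the argument behind Han's inequality). A given ordering of a given set $F$ occurs with probability $\Pr(F\subseteq T)(N-k)!/N!$. Hence

$$\Phi(k)=\mathbb E\Psi(F)+NJ_0(\alpha)+o(N).$$

In particular, $\Phi(N)\le N\varphi+o(N)$. Since $\Psi\le0$ and $J_0(1/3)<0.064$, we also have $\Phi(\lfloor N/3\rfloor)\le N(\varphi/3-1/30)$. For $\alpha\ge1/3$, convexity gives

$$\mathbb E\Psi(F)\le NU(\alpha)+o(N),\qquad\text{where } U(\alpha)=\alpha\varphi-J_0(\alpha)-\delta/20 .$$

*Typical subsets.* We use the blowing-up argument of information theory. The law $\nu$ of $F$ is SR by (F1). Fix $\eta>0$ and let $\mathcal S=\{F:\ln\nu(F)\ge-H(\nu)+\eta N\}$, so that $\ln|\mathcal S|\le H(\nu)-\eta N$.

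Suppose that $\nu(\mathcal S)$ stays bounded away from zero. By (F3), the sets within distance $N^{2/3}$ of $\mathcal S$ have measure $1-o(1)$. There are at most $|\mathcal S|\mathrm e^{o(N)}$ of them, because $m=O(N)$. This gives $H(\nu)\le\ln|\mathcal S|+o(N)$, a contradiction. Since $\ln\nu(F)-\Psi(F)$ depends only on $k$, we conclude that $\Psi(F)\le\mathbb E\Psi(F)+\eta N$ w.h.p.

Let $\mathcal A_k(B)$ consist of the $k$-subsets $F'$ of $B$ with $\Psi(F')\le N(U(\alpha)+r^{-2})$. W.h.p., for every $k\ge N/3$, the family $\mathcal A_k(B)$ contains at least half of the $k$-subsets of $B$. Indeed, $\Psi$ is monotone and $U$ is uniformly continuous, so it suffices to apply the preceding paragraph and Markov's inequality on a fixed finite grid of values of $\alpha$. Call such a set $B$ *typical*.

*All unions of classes.* Put

$$s=\lceil N(r^{-1/3}\delta+r^{-2})\rceil,\qquad x=s\ln(\mathrm eN/s)+N\big(h(\delta)/r+r^{-2}\big).$$

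We consider two bad events for the pair $(B,F)$.

The first is that $B$ is typical, but $|F'\setminus F|>s$ for every $F'\in\mathcal A_k(B)$. This is impossible if $\delta<r^{-2}$. Otherwise, $\min_{F'}|F'\setminus F|$ is a 1-Lipschitz function of the uniform $\delta N$-subset $B\setminus F$, and it vanishes with probability at least $1/2$. By (F3), its mean is $O(\sqrt N)$, and the bad event has probability at most $\exp(-r^{-2/3}\delta N/9)$.

The second is that $\Psi(F)-\Psi(F\cup S)>x$ for some $S\subseteq B\setminus F$ with $|S|\le s$. Given $F$, the set $B$ has the law of $T$ conditioned on $F\subseteq T$. Moreover, $\mathrm e^{\Psi(F)-\Psi(F\cup S)}=p^{|S|}/\Pr(S\subseteq T\mid F\subseteq T)$. Therefore

$$\mathbb E\sum_{S\subseteq B\setminus F,\ |S|\le s}\mathrm e^{\Psi(F)-\Psi(F\cup S)}\le\sum_{i\le s}\binom mi p^i\le(s+1)(\mathrm eN/s)^s .$$

So this event has probability at most $(s+1)\exp(-Nh(\delta)/r-N/r^2)$.

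Under $\mathbb Q$, number the classes of $B$ at random. Each fixed set of $k/r$ indices gives a uniform $k$-subset of $B$, and there are at most $\exp(Nh(\delta)/r)$ such index sets. By (2.3) and a union bound over these sets and over $k$, w.h.p. neither bad event occurs for any union of classes $F$. For each such $F$ there is then $F'\in\mathcal A_k(B)$ with

$$\Psi(F)\le\Psi(F\cup F')+x\le\Psi(F')+x\le N(U(\alpha)+r^{-2})+x .$$

Finally, $\ln(\mathrm eN/s)\le3\ln r$, so $r^{-2}+x/N\le\delta/60+r^{-3/2}$ for large $r$. This proves (2.4). $\square$

For distinct edges $e,f$, let $-c_{ef}$ be the correlation coefficient of the events $e\in T$ and $f\in T$. By (F2), and because $|T|$ is constant,

$$0\le c_{ef}\le b:=\frac1{\lambda-1},\qquad \sum_{f\ne e}c_{ef}=1 .$$

Put $a=\frac1m\sum_{e\ne f}c_{ef}^2\le b$, where sums are over ordered pairs. We may assume that $p$, $a$ and $b$ converge, and we use the same letters for their limits in limiting formulas. We may also assume that $pN$ converges in $[0,\infty]$.

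For a fixed $N$-set $B$, the variable $X=|T\cap B|$ has mean $pN$ and variance $p(1-p)\big(N-\sum_{e\ne f\in B}c_{ef}\big)$. The last sum is a 2-Lipschitz function of $B$, with $\mu$-mean $N(p-(1-p)a)$. So by (F3), w.h.p. $B\sim\mu$ satisfies

$$\operatorname{Var}X=\big(1+a+O(N^{-1/3})\big)\sigma^2,\qquad\text{where }\sigma^2=Np(1-p)^2. \tag{2.5}$$

Call a partitioned set $B$ *good* if it satisfies (2.5) and, in the sparse case, the conclusion of Lemma 2.2. Let $\pi$ be the probability that a given $N$-set is a union of classes of the random coloring, and define

$$\Lambda=\pi^{-1}\sum_B\mu(B)\,\mathbf 1\{B\text{ is a union of classes and is good}\}.$$

For every function $Y$ of the coloring,

$$\mathbb E[\Lambda Y]=\mathbb E_{\mathbb Q}[Y\mathbf 1\{B\text{ good}\}]. \tag{2.6}$$

In particular, $\mathbb E\Lambda\to1$. The coloring is tight whenever $\Lambda>0$.

**Lemma 2.3** *We have $\limsup\mathbb E\Lambda^2\le A:=(1-(r-1)a)^{-1/2}$.*

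**Proof:** The constant $A$ is finite by (2.2). Apply (2.6) with $Y=\Lambda$, and drop the goodness condition on the second set $T$. Fix $B$ and $T$ with $|T\cap B|=k$. If $r\nmid k$, then $T$ cannot be a union of classes. Otherwise it is one with $\mathbb Q$-probability $\pi g(k)$, where

$$g(k)=\frac{q_r(k)}{q_1(k)},\qquad q_i(k)=\binom{N/i}{k/i}\binom{(m-N)/i}{(N-k)/i}\Big/\binom{m/i}{N/i}.$$

Write $\mathrm{KL}$ for the relative entropy of Bernoulli laws, and set

$$D(\alpha)=\mathrm{KL}(\alpha\,\|\,p),\qquad J(\alpha)=(\lambda-1)\,\mathrm{KL}\Big(\frac{\delta}{\lambda-1}\,\Big\|\,p\Big),\qquad I=D+J .$$

Stirling's formula gives

$$g(k)=C(k)\exp\big((1-1/r)NI(\alpha)\big). \tag{2.7}$$

Here $C(k)$ is bounded in terms of $r$, and tends to $\sqrt r$ when $k$ and $N-k$ tend to infinity. Uniformly in $\alpha$,

$$D=\alpha\ln\lambda-h(\delta)+O(1/\lambda),\qquad J=J_0+O(1/\lambda). \tag{2.8}$$

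We split the sum over $T$ at $k=\alpha_0N$, where $\alpha_0=1$ in the dense case and $\alpha_0=1/3$ in the sparse case.

*Overlaps $k>\alpha_0N$.* These occur only in the sparse case. Condition on a good partitioned set $B$, and sum over the $\binom{N/r}{k/r}$ possible intersections $F=T\cap B$. The contribution of $k$ is at most $g(k)\binom Nkp^k\max_F\mathrm e^{\Psi(F)}$. By (2.4), (2.7) and (2.8), its logarithm divided by $N$ is at most

$$-I(\alpha)/r+\alpha\varphi-\delta/30+r^{-3/2}+O(1/\lambda)+o(1).$$

By (2.2) and (2.8), $I(\alpha)\ge\alpha(r\varphi+\varepsilon/2)-2h(\delta)-O(1/\lambda)$. So the last display is at most

$$-\frac{\varepsilon}{6r}+\frac{2h(\delta)}r-\frac\delta{30}+r^{-3/2}+O(1/\lambda)+o(1).$$

For large $r$ this is below $-\varepsilon/(7r)$, by (2.3) and $\lambda\ge\mathrm e^{0.3r-1}$. These overlaps therefore contribute $o(1)$ in total.

*Overlaps $k\le\alpha_0N$.* It suffices to show, for any sequence of sets $B$ satisfying (2.5), that

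$$\mathbb E\big[g(X)\mathbf 1\{r\mid X,\ X\le\alpha_0N\}\big]\to A. \tag{2.9}$$

Both $D$ and $J$ vanish at $p$, together with their first derivatives. The ratio $J''/D''=(\lambda-1)\alpha/(\lambda-2+\alpha)$ is increasing. Hence $J/D$ is increasing, by the monotone form of l'Hôpital's rule.

In the dense case, $J(1)\le1$ and $D(1)=\ln\lambda\ge r-o(1)$. In the sparse case, $J(1/3)<0.064$ and $D(1/3)\ge0.1r-O(1)$. In both cases, $(r-1)J/D$ is at most a constant smaller than 1 on $[0,\alpha_0]$. Thus $(1-1/r)I\le\theta D$ on this interval, for a constant $\theta<1$.

By (F2) and Hoeffding's inequality, $\Pr(ND(X/N)\ge y)\le2\mathrm e^{-y}$. So the variables in (2.9) are uniformly integrable, and we only need their limit in distribution.

Suppose that $pN\to\infty$. Then $(X-pN)/\sigma$ converges to a centered normal variable $Z$ of variance $1+a$. The residue of $X$ modulo $r$ is asymptotically uniform and independent of $Z$, because $|\mathbb E\mathrm e^{itX}|\le\exp(-(1-\cos t)\operatorname{Var}X)$. For $k=pN+z\sigma$ with $z$ bounded, $NI(\alpha)=z^2/2+o(1)$. The limit in (2.9) is therefore

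$$r^{-1/2}\,\mathbb E\exp\big((1-1/r)Z^2/2\big)=(1-(r-1)a)^{-1/2}.$$

Suppose instead that $pN\to c<\infty$. Then $a\to0$, so $A=1$ and $\mathbb EX-\operatorname{Var}X\to0$. By (F2), $X$ converges to a Poisson variable of mean $c$. The hypergeometric probabilities $q_1(rj)$ and $q_r(rj)$ converge to $\Pr(\mathrm{Po}(c)=rj)$ and $\Pr(\mathrm{Po}(c/r)=j)$. The limit in (2.9) is thus $\sum_j\Pr(\mathrm{Po}(c/r)=j)=1$. $\square$

**Proof of Theorem 2.1:** If $a\to0$, Chebyshev's inequality gives $\Lambda>0$ w.h.p. Otherwise $p$ has a positive limit. We then adapt the small subgraph conditioning method of Robinson and Wormald [16] and Janson [11], using cycles that alternate between colors and correlated pairs of edges.

Fix $\eta>0$, and cut $[\eta,1]$ into finitely many intervals of length at most $\eta$. An ordered pair $(e,f)$ is a *link of type $i$* if $c_{ef}$ lies in the $i$-th interval. Each edge starts at most $1/\eta$ links. Along a subsequence, there are $(\nu_i+o(1))m$ links of type $i$, and we discard the types with $\nu_i=0$. We may assume that the average of $c_{ef}$ over type $i$ tends to some $c_i\le b$. Since $\sum_fc_{ef}=1$,

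$$a-2\eta\le a':=\sum_i\nu_ic_i^2\le a .$$

A *$t$-cycle* is a cyclic sequence of links $(e_1,f_1),\dots,(e_t,f_t)$ on $2t$ distinct edges, in which $f_j$ and $e_{j+1}$ share a color and these $t$ colors are distinct. We identify rotations and reversals. For each multiset $\omega$ of $t$ types, $1\le t\le t_0$, let $Y_\omega$ count the cycles with these types. For the random coloring,

$$\mathbb EY_\omega\to\beta_\omega:=\frac{(r-1)^t}{2t}\sum_{(i_1,\dots,i_t)}\prod_j\nu_{i_j},$$

where the sum runs over the distinct orderings of $\omega$.

We next compute the mean under $\mathbb Q$. Put $p_1=p$, $p_0=1-p$ and $\xi_x=(x-p)/\sqrt{p(1-p)}$. By (F3), w.h.p. the number of links of type $i$ with $(\mathbf 1_B(e),\mathbf 1_B(f))=(x,y)$ is

$$m\nu_i\,p_xp_y(1-c_i\xi_x\xi_y)+o(m).$$

Condition on such a set $B$. Two edges on the same side $x$ share a color with probability asymptotic to $(r-1)/(p_xm)$, and edges on opposite sides never do. Moreover, with $x_0=x_t$,

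$$\sum_{x\in\{0,1\}^t}\prod_jp_{x_j}\big(1-c_{i_j}\xi_{x_{j-1}}\xi_{x_j}\big)=1+\zeta_\omega,\qquad\text{where }\zeta_\omega=\prod_j(-c_{i_j}).$$

So the conditional mean of $Y_\omega$ tends to $\beta_\omega(1+\zeta_\omega)$.

Now consider a union of boundedly many distinct cycles. Suppose that it has $v$ edges and $w$ colors, and that its links join the edges into $u$ connected groups. Under either law, the expected number of such configurations is $O(m^{u+w-v})$. Every group and every color contains at least two of the $v$ edges. The exponent is therefore negative unless each contains exactly two, in which case the cycles are disjoint in edges and in colors.

Hence the joint factorial moments factorize in the limit. The $Y_\omega$ converge to independent Poisson variables, with means $\beta_\omega$ for the random coloring and $\beta_\omega(1+\zeta_\omega)$ under $\mathbb Q$. The ratio of the second limit law to the first is

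$$W(y)=\prod_\omega(1+\zeta_\omega)^{y_\omega}\mathrm e^{-\beta_\omega\zeta_\omega}.$$

Under the first limit law,

$$\mathbb EW^2=A':=\exp\sum_{t\le t_0}\frac{((r-1)a')^t}{2t}\le A,\qquad \mathbb EW^{-1}=\exp\sum_\omega\frac{\beta_\omega\zeta_\omega^2}{1+\zeta_\omega}\le A^{1/(1-b)}.$$

Let $Y=(Y_\omega)$, and let $\mathcal Y$ be a finite set of its values. By (2.6) and Lemma 2.3,

$$\limsup\mathbb E\big(\Lambda-W(Y)\mathbf 1\{Y\in\mathcal Y\}\big)^2\le A-\mathbb E[W^2\mathbf 1_{\mathcal Y}].$$

Fix $z>0$. If $\Lambda=0$, then $Y\notin\mathcal Y$, or $W(Y)<z$, or the square above is at least $z^2$. Letting $\mathcal Y$ exhaust all values, we obtain

$$\limsup\Pr(\Lambda=0)\le zA^{1/(1-b)}+(A-A')/z^2 .$$

As $\eta\to0$ and $t_0\to\infty$, we have $A'\to A$. Letting then $z\to0$ shows that the limiting probability of failure is zero. $\square$

It remains to estimate $\varphi$ for regular graphs. Alon [1] showed that a connected simple $d$-regular graph has $(d-o(d))^n$ spanning trees, by letting each vertex choose a random neighbor. We use the same random maps to prove that this entropy survives when all edges must be used exactly equally often.

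**Theorem 2.4** *Every simple $d$-regular $d$-edge-connected graph $G$ with $d\ge2$ is uniformly dense and satisfies $\varphi(G)\le1-\ln2+O(d^{-1/6}\ln d)$, with an absolute implied constant.*

**Proof:** Put $p=2(n-1)/(dn)$. A vertex set $U$ with $2\le|U|<n$ spans at most $d(|U|-1)/2$ edges. So the constant vector $p$ satisfies all proper rank inequalities of the spanning tree polytope strictly, and $G$ is uniformly dense. By (2.1), we may now assume that $d$ is large.

By (F4), there are positive weights $w$ whose random spanning tree $T$ has all marginals equal to $p$. Let $P(u,v)=w_{uv}/\sum_zw_{uz}$. We use Kirchhoff's formulas and Wilson's algorithm as presented in [13, Chapter 4]. Since $p=w_{uv}R_{\rm eff}(u,v)$ for each edge, and $R_{\rm eff}(u,v)\ge1/\sum_zw_{uz}$, we have

$$P(u,v)\le p,\qquad\sum_uP(u,v)\le2. \tag{2.10}$$

Root $T$ at an independent uniform vertex $\rho$. Let $\mathrm{par}(u)$ be the parent of $u$, with a special value at the root.

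*Step 1: all neighbors are equally likely to be the parent.* Given $\rho$, the probability that $\mathrm{par}(u)=v$ is the current along $uv$ in the unit electrical flow from $u$ to $\rho$. Let $\Gamma$ be the pseudoinverse of the weighted Laplacian. Averaging over $\rho$ gives

$$x(u,v):=\Pr(\mathrm{par}(u)=v)=w_{uv}(\Gamma_{uu}-\Gamma_{uv}).$$

We have $x(u,v)+x(v,u)=p$ on every edge, and $\sum_vx(u,v)=1-1/n=dp/2$. Therefore

$$\sum_vw_{uv}(\Gamma_{uu}-\Gamma_{vv})=\sum_v\big(x(u,v)-x(v,u)\big)=0 .$$

The diagonal of $\Gamma$ is thus harmonic, hence constant. (This is the situation of constant resistance curvature [7].) It follows that $x(u,v)=p/2$ on every edge, and so $H(\mathrm{par}(u))\ge\ln d$.

*Step 2: $T$ is close to a random map.* Let $f:V\to V$ have independent values $f(u)\sim P(u,\cdot)$. Independently, let $R$ contain one fixed vertex, and each other vertex with probability $\eta=p^{1/3}$. Let $T_R$ be the weighted spanning tree of the graph in which $R$ is identified to a single vertex. Its law is stochastically dominated by that of $T$ [12, Theorem 6.2], so we may couple them with $T_R\subseteq T$.

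Generate $T_R$ by Wilson's cycle popping, with $f$ as the first arrows. If the $f$-orbit of $u\notin R$ meets $R$, the arrow at $u$ is never popped. These arrows are therefore distinct edges of $T$.

By (2.10), an orbit has exactly $i$ vertices with probability at most $ip$. So it misses $R$ with probability at most $\sum_iip(1-\eta)^i\le p/\eta^2=\eta$. Hence the expected number of edges of $T$ not of the form $zf(z)$ is $O(\eta n)$. Let $\Delta$ consist of their endpoints and $\rho$.

We claim that $\mathrm{par}(u)=f(u)$ whenever $u$ lies on no orbit starting in $\Delta$. Indeed, the set $U$ of vertices whose orbit contains $u$ then avoids $\Delta$. The only edge of $T$ that can leave $U$ is $uf(u)$, and $\rho\notin U$, which proves the claim. Consequently, for every $j\ge1$,

$$|\{u:\mathrm{par}(u)\ne f(u)\}|\le j|\Delta|+|f^j(V)|. \tag{2.11}$$

*Step 3: for $j=\lfloor p^{-1/6}\rfloor$, we have $\mathbb E|f^j(V)|=O(n/j)$.* First take independent copies $f_1,\dots,f_j$ of $f$. For a fixed set $S$ of size $yn$, (2.10) and concavity give

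$$\mathbb E|f(S)|=\sum_v\Big(1-\prod_{u\in S}(1-P(u,v))\Big)\le n\big(1-\mathrm e^{-y/(1-p)}\big)\le n\big(y-y^2/3+2p\big).$$

Iterating with Jensen's inequality yields $\mathbb E|f_1\circ\dots\circ f_j(V)|\le n(3/j+2pj)$.

To compare the two images, fix a vertex $v$ and explore backwards from it. Put $K_0=K'_0=\{v\}$, $S_i=K_0\cup\dots\cup K_i$, and

$$K_{i+1}=f^{-1}(K_i)\setminus S_i,\qquad K'_{i+1}=f_{i+1}^{-1}(K'_i).$$

The vertex $v$ lies on an $f$-cycle of length at most $j$ with probability at most $jp$. Outside this event, $v\in f^j(V)$ exactly when $K_j\ne\emptyset$. Also, $v\in f_1\circ\dots\circ f_j(V)$ exactly when $K'_j\ne\emptyset$.

Given the past, the vertices $u\notin S_i$ join $K_{i+1}$ independently, with probabilities $P(u,K_i)/(1-P(u,S_{i-1}))$, where $S_{-1}=\emptyset$. All vertices $u$ join $K'_{i+1}$ independently, with probabilities $P(u,K'_i)$. As long as the explorations agree and $|S_i|\le j^2$, (2.10) bounds the total variation distance between their next steps by $5j^4p$.

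Finally, $\mathbb E|K'_i|$ has average 1 over $v$. So $\Pr(\sum_{i<j}|K'_i|>j^2)$ has average at most $1/j$. Altogether,

$$\mathbb E|f^j(V)|\le n\big(3/j+2pj+jp+5j^5p+1/j\big)=O(n/j).$$

*Step 4: entropy.* By (2.11), the average over $u$ of $\Pr(\mathrm{par}(u)\ne f(u))$ is $O(d^{-1/6})$. By Fano's inequality and concavity, both $\sum_uH(f(u)\mid\mathrm{par}(u))$ and $\sum_uH(\mathrm{par}(u)\mid f(u))$ are at most some $L=O(nd^{-1/6}\ln d)$. The values of $f$ are independent, so

$$H(T)+\ln n=H(\mathrm{par})\ge\sum_uH(f(u))-L\ge\sum_uH(\mathrm{par}(u))-2L\ge n\ln d-2L .$$

Since $n>d$ and $\lambda=dn/(2(n-1))$, the bound on $\varphi(G)$ follows. $\square$

## 3 Non-tightness results

We now show that at lower densities the bound (1.1) is missed by a linear number of colors.

**Proposition 3.1** *For every $\varepsilon\in(0,1)$ and every sufficiently large fixed $r$, there is $c>0$ with the following property. If $M$ is uniformly dense and $5/2\le\lambda\le(1-\varepsilon)\,\mathrm e^{r\varphi_0(M)-1}$, then w.h.p. $OPT>(1+c)(n-1)/r$.*

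**Proof:** Put $t=\lfloor(1+c)(n-1)/r\rfloor$, and number the colors at random. Any $t$ given colors form a uniform set of $rt$ edges, so

$$\Pr(OPT\le t)\le\binom{m/r}{t}\,\tau(M)\binom{rt}{n-1}\Big/\binom m{n-1}. \tag{3.1}$$

Let $\kappa(\lambda)=(\lambda-1)\ln\frac\lambda{\lambda-1}$. This function is increasing, is at least $1-1/\lambda$, and exceeds $3/4$ at $5/2$. The logarithm of the right side of (3.1), multiplied by $r/(n-1)$, equals

$$\ln\lambda+r(1-\varphi_0)-(r-1)\kappa(\lambda), \tag{3.2}$$

up to $o(1)$ and an error that tends to zero with $c$. The errors are uniform because $\lambda\le\mathrm e^{r-1}$ by (2.1).

If $\lambda\ge2r/\varepsilon$, then (3.2) is at most $\ln(1-\varepsilon)+\varepsilon/2\le-\varepsilon/2$. Otherwise, by (2.1), it is at most $\ln(2r/\varepsilon)+r\ln2-\frac34(r-1)$, which is again below $-\varepsilon/2$ for large $r$. So (3.1) tends to zero when $c$ is small enough. $\square$

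For regular and for edge-transitive graphs, the two bounds meet as follows.

**Theorem 3.2** *For every $\varepsilon\in(0,1)$ there is $r_0$ such that, for each fixed $r\ge r_0$, the following hold for random colorings, with some $c=c(r,\varepsilon)>0$.*

1. *Let $G$ be simple, $d$-regular and $d$-edge-connected. If $d\ge(1+\varepsilon)(\mathrm e/2)^{r-1}$, then w.h.p. $OPT=\lceil(n-1)/r\rceil$. If $5\le d\le(1-\varepsilon)(\mathrm e/2)^{r-1}$, then w.h.p. $OPT>(1+c)(n-1)/r$.*
2. *For lists of length $\ell$ on such a graph with $d\ge r^7$, both conclusions hold with $d\ell$ in place of $d$ in the inequalities.*
3. *For lists of length $\ell$ on a connected simple edge-transitive graph $G=(V,E)$, put*
$$\ell^*=\Big(\frac{\mathrm e\,|E|}{n-1}\Big)^{r-1}\tau(G)^{-r/(n-1)}.$$
*If $\ell\ge(1+\varepsilon)\ell^*$, then w.h.p. $OPT=\lceil(n-1)/r\rceil$. If $3\le\ell\le(1-\varepsilon)\ell^*$, then w.h.p. $OPT>(1+c)(n-1)/r$.*

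**Proof:** Suppose that $G$ is uniformly dense. Choosing a uniform copy of each tree edge shows that $G^\ell$ is uniformly dense, with $\varphi(G^\ell)\le\varphi(G)$. Also, $\varphi_0(G^\ell)=\varphi_0(G)$.

In items 1 and 2, we have $\lambda=(1+o(1))d\ell/2$ and $\mathrm e^{r(1-\ln2)-1}=\frac12(\mathrm e/2)^{r-1}$. The lower bounds on $OPT$ follow from (2.1) and Proposition 3.1, applied with $\varepsilon/2$. For the tightness statements, $d\ge r^7$ in both items once $r$ is large. Theorem 2.4 then gives

$$r\varphi\le r(1-\ln2)+O(r^{-1/6}\ln r),$$

and Theorem 2.1 applies with $\varepsilon/2$.

In item 3, the uniform distribution on the spanning trees of $G^\ell$ has equal marginals by symmetry. Hence $\varphi=\varphi_0$, and $\lambda/\mathrm e^{r\varphi_0-1}=\ell/\ell^*$. Theorem 2.1 and Proposition 3.1 apply directly. $\square$

Item 1 covers, for instance, every connected vertex-transitive graph of degree $d\ge5$, since such a graph is $d$-edge-connected. For a long cycle, item 3 gives $\ell^*\to\mathrm e^{r-1}$, that is, $2\mathrm e^{r-1}$ colored edges at each vertex. This is $2^r$ times the threshold of item 1.

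## 4 Conclusion

For large fixed $r$, the degree alone locates the point at which a simple, regular, maximally edge-connected graph typically attains (1.1). With lists, the number of spanning trees matters as well. Two questions remain. We do not know whether $\varphi$ can be replaced by $\varphi_0$ in Theorem 2.1, which would give the threshold for every uniformly dense multigraph. We also do not know whether an optimal tree can be found in polynomial time just above the threshold.
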